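\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\def\d{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\id}{\mathds{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\en}{\mathcal{E}}
\newcommand{\ma}{\mathcal{M}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{PAC-Bayes bounds without the logarithm of the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

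\begin{abstract}
We prove that the term $\log(2\sqrt n)$ in McAllester's PAC-Bayes bound can be replaced by an absolute constant, for all posteriors and with no loss in the leading factor. For the sharper PAC-Bayes-kl bound, the removal of this term is a problem of \citet{L02}. We show that a constant depending only on $\gamma>0$ suffices there for every posterior of complexity at most $n^{1/2-\gamma}$, and for complexity up to order $n^{1-\gamma}$ when the empirical risk is bounded away from $0$ and $1$. Both results come from a weak-type maximal inequality for mixtures of likelihood ratios, which allows the temperature of a PAC-Bayes bound to be chosen after seeing the data at a bounded cost.
\end{abstract}

\noindent\textsc{Keywords}: PAC-Bayes, generalization bounds, maximal inequalities, mixtures of likelihood ratios, moderate deviations.

\section{Introduction}

PAC-Bayes bounds certify the risk of a randomized predictor on the same data that were used to train it. They give some of the tightest known guarantees for learning algorithms, including neural networks (\citealp{DR17,PRSS21}); see \citet{A24} for a survey. Consider $n$ iid observations, a loss with values in $[0,1]$ and a prior $P$ on the hypotheses. For a posterior $Q$, let $L(Q)$ and $\hL(Q)$ be the $Q$-averages of the true and the empirical risk. The PAC-Bayes-kl bound of \citet{LS01}, in the form due to \citet{M04}, states that with probability at least $1-\delta$, for all $Q$,
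\begin{equation}\label{eq:maurer}
n\,\kl\big(\hL(Q),L(Q)\big)\le \KL(Q\|P)+\log\frac1\delta+\log(2\sqrt n),
\end{equation}
where $\kl(q,r)=q\log\frac qr+(1-q)\log\frac{1-q}{1-r}$.\footnote{\citet{M04} assumes $n\ge8$. The remaining values of $n$ are covered by Lemma 19 of \citet{GLLMR15}.} Pinsker's inequality turns \eqref{eq:maurer} into the current form of the bound of \citet{M99},
\begin{equation}\label{eq:mcallester}
\big|L(Q)-\hL(Q)\big|\le\sqrt{\frac{\KL(Q\|P)+\log(1/\delta)+\log(2\sqrt n)}{2n}}.
\end{equation}
We call $\KL(Q\|P)+\log(1/\delta)$ the \emph{complexity} of $Q$, and the additional term the \emph{overhead}.

The inequalities of Chernoff and Hoeffding for one hypothesis have no overhead growing with $n$, and neither does a union bound over a countable class. This leaves two open questions:
\begin{enumerate}
\item Does \eqref{eq:mcallester} hold with an overhead that does not depend on $n$?
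\item Does \eqref{eq:maurer}?
\end{enumerate}
The removal of the overhead was posed by \citet[Problem 6.1.2]{L02}. \citet{M04} lowered it to its present value, and showed that the exponential moment in the usual proof really is of order $\sqrt n$. \citet{GLLM09} observed that dropping the overhead from \eqref{eq:maurer} amounts to choosing the temperature in the bound of \citet{C07} after seeing the data. \citet{FBBT21} proved that the resulting expression is a lower limit for everything the generic exponential moment argument can deliver, and left its validity open. The overhead can be traded against the leading factor: for $\alpha<1$, sub-Gaussianity gives \eqref{eq:mcallester} with $2\alpha n$ in place of $2n$ and with overhead $\frac12\log\frac1{1-\alpha}$. The price is then proportional to the complexity. Union bounds over temperatures lead to similar trade-offs (\citealp{C07,RTS24}), and the betting bounds of \citet{JJKO23} keep a term of order $\log n$. To our knowledge, no published bound with the sharp leading factor has a bounded overhead, and \eqref{eq:maurer} remains the form in use; see, e.g., \citet{BZG26}.

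We answer the first question affirmatively. Theorem \ref{thm:mca} gives an absolute constant $C$ such that, with probability at least $1-\delta$, for all $Q$,
$$
\big|L(Q)-\hL(Q)\big|\le\sqrt{\frac{\KL(Q\|P)+\log(C/\delta)}{2n}}.
$$
We answer the second question affirmatively under a restriction that can be checked from the data. For each $\gamma>0$, \eqref{eq:maurer} holds with a constant overhead for all posteriors whose complexity is at most
$$
\max\Big\{n^{1/2-\gamma},\;n^{1-\gamma}\,\hL(Q)\big(1-\hL(Q)\big)\Big\};
$$
see Theorem \ref{thm:kl} and Corollary \ref{cor:kl}. We do not settle the second question outside this range.

The proofs study a mixture of likelihood ratios as a process indexed by the size of the tilt, with the sample held fixed. This process has constant mean, but it is not a martingale. \citet{NW82} showed that Doob's maximal inequality survives when increments are nonnegatively correlated with increasing functions of the past. Our process has this property only approximately, and the main obstruction comes from pairs of hypotheses whose losses are negatively correlated. The key observation is that tilting the data toward one hypothesis of such a pair suppresses the likelihood ratio of the other exponentially. The obstruction can therefore be bounded by the very maximal inequality that we are proving, applied to $n-1$ tilted observations, and an induction on $n$ closes. The leave-one-out expansion and the suppression of negative correlations are in the spirit of the cavity method and the positivity principle for spin glasses (\citealp{T03}). For a single hypothesis, the maximal inequality holds with constant one by a result of \citet{MSW26}. The difficulty here lies in the mixture, because weak-type bounds are not preserved by averaging.

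Section \ref{sec:2} introduces the mixtures and their elementary properties. Section \ref{sec:3} reduces PAC-Bayes bounds to a maximal inequality, which is proved in Section \ref{sec:4}. Section \ref{sec:5} returns to the two questions above, and Section \ref{sec:6} discusses what remains open.

\section{Mixtures of likelihood ratios}\label{sec:2}

Let $Z_1,Z_2,\dots$ be iid with law $\D$ on a measurable space $\mathcal Z$, and let $\Theta$ be a measurable space of hypotheses. Functions on $\Theta\times\mathcal Z$ are jointly measurable. For a finite measure $\nu$ on $\Theta$ we write $|\nu|=\nu(\Theta)$. Logarithms are natural, and $C$ denotes a positive absolute constant whose value may change between occurrences.

\begin{definition}
A \emph{centered family} for $\D$ is a collection of functions $g_\theta:\mathcal Z\to\R$, $\theta\in\Theta$, such that $\int g_\theta\,\d\D=0$ and $\sup g_\theta-\inf g_\theta\le1$. Given such a family and a finite measure $\nu$, the likelihood ratio and its mixture at \emph{tilt} $s\in[0,1/4]$ are
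$$
W_{\theta,s}=\prod_{i=1}^n\big(1+s\,g_\theta(Z_i)\big),\qquad F_s=\int W_{\theta,s}\,\nu(\d\theta).
$$
\end{definition}

Note that $|g_\theta|\le1$. Thus $F_s$ is a polynomial in $s$ with bounded coefficients, which justifies all exchanges of derivatives and integrals below. We write $K(\theta,\theta')=\int g_\theta g_{\theta'}\,\d\D$ for the covariance of two hypotheses, and $F_s^{(i)}$ for the mixture with the $i$-th factor omitted.

\begin{lemma}\label{lem:basic}
The following hold for all tilts in $[0,1/4]$.
\begin{enumerate}[(i)]
\item $\D_{\theta,s}:=(1+sg_\theta)\D$ is a probability measure, and $\E[F_s]=|\nu|$. For fixed $(\theta,s)$, the functions $g_{\theta'}-sK(\theta,\theta')$, $\theta'\in\Theta$, form a centered family for $\D_{\theta,s}$.
\item $s\,\partial_sF_s=\sum_{i=1}^n(F_s-F_s^{(i)})$. The $i$-th summand has mean zero given $(Z_j)_{j\ne i}$, and its absolute value is at most $sF_s^{(i)}$.
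\item If $s=\lambda s'+(1-\lambda)s''$ with $\lambda\in[0,1]$ and $|s''-s'|\le n^{-1/2}$, then
$$W_{\theta,s}\le e^{1/4}\big(\lambda W_{\theta,s'}+(1-\lambda)W_{\theta,s''}\big).$$
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is a direct computation. Part (ii) follows from the product rule and
$$F_s-F_s^{(i)}=\int s\,g_\theta(Z_i)\prod_{j\ne i}\big(1+sg_\theta(Z_j)\big)\,\nu(\d\theta).$$
For (iii), we have $\partial_s^2\log W_{\theta,s}\ge-16n/9$, so $\log W_{\theta,s}+ns^2$ is convex in $s$. Hence
$$\log W_{\theta,s}\le\lambda\log W_{\theta,s'}+(1-\lambda)\log W_{\theta,s''}+n\lambda(1-\lambda)(s''-s')^2.$$
The last term is at most $1/4$, and the inequality of arithmetic and geometric means gives the claim.
\end{proof}

The next quantity measures the cost of choosing the tilt in hindsight.

\begin{definition}
For $b\in(0,1/4]$, let $\Gamma_n(b)$ be the smallest number such that
$$
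\p\Big(\max_{0\le s\le b}F_s\ge t\Big)\le\Gamma_n(b)\,\frac{|\nu|}{t}
$$
for all $t>0$ and all choices of $\mathcal Z$, $\D$, $\Theta$, the centered family and $\nu$.
\end{definition}

Since $F_0=|\nu|$ and $F_s\le(1+s)^n|\nu|$, we have $1\le\Gamma_n(b)\le(1+b)^n$. Lemma \ref{lem:basic} (iii) and a union bound give $\Gamma_n(b)\le C(1+b\sqrt n)$, which corresponds to the overhead in \eqref{eq:maurer}.

\begin{remark}
Resampling each observation independently with probability $1-\rho$ turns $F_s$ into $F_{\rho s}$ on average. So $\Gamma_n(b)$ is a weak-type $(1,1)$ constant for the maximal function of the noise semigroup, restricted to mixtures of iid laws. For the heat semigroup on $\R^n$, \citet{SS26} recently lowered the analogous constant from $O(\sqrt n)$ to $O(\log n)$ by partial balayage. We need a bounded constant, and we use the iid structure to obtain it.
\end{remark}

\section{PAC-Bayes bounds with a data-dependent tilt}\label{sec:3}

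Fix a loss $\ell:\Theta\times\mathcal Z\to[0,1]$ and a prior probability $P$ on $\Theta$. Let
$$L(\theta)=\E[\ell(\theta,Z_1)],\qquad \hL(\theta)=\frac1n\sum_{i=1}^n\ell(\theta,Z_i),$$
so that $L(Q)=\int L\,\d Q$ and $\hL(Q)=\int\hL\,\d Q$. For $q,r\in[0,1]$, define
$$
\psi_s(q,r)=q\log\big(1-s(1-r)\big)+(1-q)\log(1+sr).
$$
This is the function in the bound of \citet{C07} with the temperature reparameterized, as \eqref{eq:catoni} below shows. We first record what is gained by optimizing it over small tilts.

\begin{lemma}\label{lem:psi}
Let $0\le q<r\le1$, $s_0\in(0,1/8]$ and $\Psi=\max_{0\le s\le s_0}\psi_s(q,r)$.
\begin{enumerate}[(i)]
\item If $r-q\le s_0r(1-r)$, then $\Psi\ge\kl(q,r)$.
\item If $r-q>s_0r(1-r)$, then $\Psi\ge s_0(r-q)/3$.
\item If $r-q\le s_0/8$, then $\Psi\ge2(r-q)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), take $s=(r-q)/(r(1-r))$. Then $1-s(1-r)=q/r$ and $1+sr=(1-q)/(1-r)$. For (ii), integrate over $s\in[0,s_0]$ the bound
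$$
\partial_s\psi_s(q,r)=\frac{r-q-sr(1-r)}{(1-s(1-r))(1+sr)}\ge\frac23(r-q)\Big(1-\frac s{s_0}\Big).
$$
For (iii), define $\beta$ by $e^\beta=(1+sr)/(1-s(1-r))$. Hoeffding's lemma gives
\begin{equation}\label{eq:catoni}
\psi_s(q,r)=-\log(1-r+re^{-\beta})-\beta q\ge\beta(r-q)-\beta^2/8.
\end{equation}
Since $e^\beta\ge1+s$, the parameter $\beta$ takes every value in $[0,s_0/2]$ as $s$ ranges over $[0,s_0]$. Choose $\beta=4(r-q)$.
\end{proof}

\begin{proposition}\label{prop:reduction}
Let $b\in(0,1/4]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $Q$ and all $s\in[0,b/2]$,
$$
n\,\psi_s\big(\hL(Q),L(Q)\big)\le\KL(Q\|P)+\log\frac{14\,\Gamma_n(b)}{\delta}.
$$
\end{proposition}
\begin{proof}
Take $g_\theta=L(\theta)-\ell(\theta,\cdot)$ and $\nu=P$, and let $F^*=\max_{0\le s\le b}F_s$. Fix $Q$ and $s$. Put $r=L(Q)$ and $d_\theta=L(\theta)-r$, so that $\int d_\theta\,Q(\d\theta)=0$. By concavity, $\psi_s(x,r)\le\log(1+s(r-x))$ for $x\in[0,1]$. As $\psi_s$ is affine in its first argument, the Donsker--Varadhan inequality $\int f\,\d Q\le\KL(Q\|P)+\log\int e^f\,\d P$ yields
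\begin{equation}\label{eq:dv}
n\,\psi_s\big(\hL(Q),r\big)\le\KL(Q\|P)+\log\int e^{nsd_\theta}\prod_{i=1}^n\big(1+s(r-\ell(\theta,Z_i))\big)\,P(\d\theta).
\end{equation}
Let $s_\theta=s/(1-sd_\theta)\in[0,b]$. The integrand in \eqref{eq:dv} equals $\big((1-sd_\theta)e^{sd_\theta}\big)^nW_{\theta,s_\theta}$. We have $(1-x)e^x\le e^{-x^2/3}$ for $|x|\le1/8$, and $|s_\theta-s|\le s|d_\theta|$. So the integrand is at most $e^{-n(s_\theta-s)^2/3}W_{\theta,s_\theta}$.

Cut $[0,b]$ into consecutive intervals of length $n^{-1/2}$, the last one possibly shorter. By Lemma \ref{lem:basic} (iii), each interval $J$ satisfies $\int\id_{\{s_\theta\in J\}}W_{\theta,s_\theta}\,P(\d\theta)\le2e^{1/4}F^*$. Summing over the intervals, the integral in \eqref{eq:dv} is at most
$$
2e^{1/4}\Big(1+2\sum_{j\ge0}e^{-j^2/3}\Big)F^*\le14F^*.
$$
This holds for every sample, every $Q$ and every $s$. Finally, $F^*<\Gamma_n(b)/\delta$ with probability at least $1-\delta$.
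\end{proof}

The overhead is thus governed by $\log\Gamma_n(b)$. In the next section we show that this quantity is bounded whenever $b$ decays like a power of $n$, however small the power.

\section{Maximizing the mixtures over the tilt}\label{sec:4}

\subsection{An energy bound}\label{sec:energy}

In Sections \ref{sec:energy}--\ref{sec:down} we fix $n\ge2$, $b\in(0,1/4]$, a centered family, and a measure $\nu$ of mass $\mu:=|\nu|\le1/4$. We use a logarithmic time that is frozen when the tilt reaches $b$. For $\tau\in\R$, let
$$
s(\tau)=\min\{e^\tau,b\},\qquad X_\tau=F_{s(\tau)},\qquad X^\circ_\tau=F^{(n)}_{s(\tau)},\qquad\Delta_\tau=X_\tau-X^\circ_\tau.
$$
Likewise, $W^\circ_{\theta,s}$ is the likelihood ratio of $Z_1,\dots,Z_{n-1}$. Lemma \ref{lem:basic} (ii) gives
\begin{equation}\label{eq:delta}
\E[\Delta_\tau\mid Z_1,\dots,Z_{n-1}]=0,\qquad|\Delta_\tau|\le bX^\circ_\tau\le X^\circ_\tau/4.
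\end{equation}
In particular, $X_\tau>2$ if $X^\circ_\tau>3$, and $X_\tau\le4$ if $X^\circ_\tau\le3$. By exchangeability, every bounded symmetric function $G$ of $Z_1,\dots,Z_n$ satisfies
\begin{equation}\label{eq:sym}
\E[G\,\partial_\tau X_\tau]=n\,\E[G\,\Delta_\tau],\qquad\tau<\log b.
\end{equation}
Define the \emph{energy} by $\en(\tau)=n\,\E\big[\Delta_\tau^2\id_{\{X^\circ_\tau\le3\}}\big]$ for $\tau<\log b$, and $\en(\tau)=0$ otherwise.

\begin{lemma}\label{lem:energy}
We have $\int_\R\en(\tau)\,\d\tau\le4\mu$. Moreover, $\p(X_\tau\ge3/4)\le4\en(\tau)$ for $\tau<\log b$.
\end{lemma}
\begin{proof}
Let $\phi(x)=\int_0^x(4-v)_+\,\d v$, which is concave and nonnegative on $[0,\infty)$. By \eqref{eq:delta} and \eqref{eq:sym}, for $\tau<\log b$,
$$
\partial_\tau\E[\phi(X_\tau)]=n\,\E\big[(\phi'(X_\tau)-\phi'(X^\circ_\tau))\Delta_\tau\big]\le-\en(\tau).
$$
Indeed, the random variable in brackets is nonpositive, and it equals $-\Delta_\tau^2$ when $X^\circ_\tau\le3$. Since $\E[\phi(X_\tau)]\to\phi(\mu)\le4\mu$ as $\tau\to-\infty$, the first claim follows.

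The Efron--Stein inequality states that $\mathrm{Var}(G)\le\sum_i\E[(G-G_i)^2]$ whenever $G_i$ does not depend on $Z_i$; see \citet[Theorem 3.1]{BLM13}. For $G=X_\tau\wedge1$ it gives
$$\mathrm{Var}(G)\le n\,\E\big[(X_\tau\wedge1-X^\circ_\tau\wedge1)^2\big]\le\en(\tau).$$
As $\E[G]\le1/4$, Chebyshev's inequality gives the second claim.
\end{proof}

\subsection{Negatively correlated hypotheses}

If $K\ge0$, the effects $\Delta_\tau$ of the last observation at different times are nonnegatively correlated given the other observations. The next lemma bounds the failure of this property for general $K$. Let $K^-=\max\{-K,0\}$ and define
$$
x_\tau(\theta,\theta')=ne^{2\tau}K^-(\theta,\theta'),\qquad
\ma(\tau)=\iint x_\tau^2\,e^{-x_\tau/7}\,\nu(\d\theta)\nu(\d\theta').
$$
For each pair with $K<0$, the substitution $x=x_\tau$ has $\d\tau=\d x/(2x)$. Therefore
\begin{equation}\label{eq:mass}
\int_\R\ma(\tau)\,\d\tau\le\frac{\mu^2}2\int_0^\infty xe^{-x/7}\,\d x\le25\mu^2.
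\end{equation}
This bound is quadratic in $\mu$, which is what will make the induction work.

\begin{lemma}\label{lem:neg}
Let $\tau<\log b$, $\tau_1,\dots,\tau_k\in[\tau-1,\tau]$ and $S=\{1\le X^\circ_\tau\le2\}$. Let $\alpha_1,\dots,\alpha_k$ be nonnegative functions of $Z_1,\dots,Z_{n-1}$ such that $\sum_j\alpha_j\le\id_S$, and $\alpha_j=0$ whenever $X^\circ_{\tau_j}>2$. Then
$$
n\sum_{j=1}^k\E\big[\alpha_j\Delta_{\tau_j}\Delta_\tau\big]\ge-\sqrt2\,\big(8\en(\tau)+\Gamma_{n-1}(b)\ma(\tau)\big).
$$
\end{lemma}
\begin{proof}
Write $s=e^\tau$, $s_j=e^{\tau_j}\in[s/e,s]$ and $x=x_\tau(\theta,\theta')$. Integrating out $Z_n$,
\begin{align*}
n\,\E[\Delta_{\tau_j}\Delta_\tau\mid Z_1,\dots,Z_{n-1}]
&=\iint nss_jK(\theta,\theta')\,W^\circ_{\theta,s}W^\circ_{\theta',s_j}\,\nu(\d\theta)\nu(\d\theta')\\
&\ge-\iint x\,W^\circ_{\theta,s}W^\circ_{\theta',s_j}\,\nu(\d\theta)\nu(\d\theta').
\end{align*}
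Let $\p_\theta$ and $\E_\theta$ refer to iid observations $Z_1,\dots,Z_{n-1}$ with law $\D_{\theta,s}$. Their joint density is $W^\circ_{\theta,s}$, so it suffices to bound from above
\begin{equation}\label{eq:neg}
\int\E_\theta\Big[\sum_{j=1}^k\alpha_j\int x\,W^\circ_{\theta',s_j}\,\nu(\d\theta')\Big]\nu(\d\theta).
\end{equation}

Fix $\theta$. By Lemma \ref{lem:basic} (i), $\tilde g_{\theta'}=g_{\theta'}-sK(\theta,\theta')$ is a centered family for $\D_{\theta,s}$. Let $\widetilde W$ denote its likelihood ratios on $n-1$ observations. If $K(\theta,\theta')<0$, then $1+s_j\tilde g_{\theta'}\le5/4$ implies
$$
1+s_jg_{\theta'}=1+s_j\tilde g_{\theta'}-ss_jK^-\le(1+s_j\tilde g_{\theta'})\Big(1-\frac45ss_jK^-\Big).
$$
Multiply over the $n-1\ge n/2$ observations, and use $s_j\ge s/e$ and $2/(5e)\ge1/7$. This gives
\begin{equation}\label{eq:suppress}
W^\circ_{\theta',s_j}\le e^{-x/7}\,\widetilde W_{\theta',s_j}\qquad\text{whenever }x>0.
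\end{equation}
Define
$$\nu_\theta(\d\theta')=x^2e^{-x/7}\nu(\d\theta'),\qquad Y_\theta=\max_{0\le s'\le b}\int\widetilde W_{\theta',s'}\,\nu_\theta(\d\theta').$$
When $\alpha_j>0$, the Cauchy--Schwarz inequality and \eqref{eq:suppress} yield
$$
\int x\,W^\circ_{\theta',s_j}\,\nu(\d\theta')\le\Big(X^\circ_{\tau_j}\int x^2\,W^\circ_{\theta',s_j}\,\nu(\d\theta')\Big)^{1/2}\le\sqrt{2Y_\theta}.
$$
So the expectation in \eqref{eq:neg} is at most $\sqrt2\,\E_\theta[\id_S\sqrt{Y_\theta}]$. Put $a_\theta=\Gamma_{n-1}(b)|\nu_\theta|$. By the definition of $\Gamma_{n-1}(b)$, we have $\p_\theta(Y_\theta\ge t)\le a_\theta/t$ for all $t>0$. Hence
$$
\E_\theta\big[\id_S\sqrt{Y_\theta}\big]\le\int_0^\infty\min\Big\{\p_\theta(S),\frac{a_\theta}{v^2}\Big\}\,\d v=2\sqrt{a_\theta\,\p_\theta(S)}\le a_\theta+\p_\theta(S).
$$
It remains to integrate over $\theta$. We have $\int a_\theta\,\nu(\d\theta)=\Gamma_{n-1}(b)\ma(\tau)$. By \eqref{eq:delta} and Lemma \ref{lem:energy},
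\[
\int\p_\theta(S)\,\nu(\d\theta)=\E[X^\circ_\tau\id_S]\le2\,\p(X_\tau\ge3/4)\le8\en(\tau).\qedhere
\]
\end{proof}

\subsection{Downcrossings}\label{sec:down}

We next bound the probability that $X$ is high at one of $B$ times and low at the last of them. The number $B$ enters only through the product $B^2b$, so many times can be handled together when $b$ is small.

\begin{lemma}\label{lem:down}
Let $B\ge2$ be an integer, and let $\tau_1<\dots<\tau_B$ be equally spaced with spacing $h\le1/B$. For $1\le y<y+a\le2$,
\begin{multline*}
\p\Big(\max_{k\le B}X_{\tau_k}\ge y+a,\ X_{\tau_B}\le y\Big)\\
\le\frac C{a^3}\bigg(\int_{\tau_1}^{\tau_B}\big(\en(\tau)+\Gamma_{n-1}(b)\ma(\tau)\big)\,\d\tau+B^2b\,h\sum_{k=1}^B\en(\tau_k)\bigg).
\end{multline*}
\end{lemma}
\begin{proof}
\emph{Step 1: smooth indicators.} Fix once and for all a nondecreasing $C^2$ function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $p=B+1$ and $\zeta(v)=3(v-y)/a$. Define
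$$
H(v)=\sigma(\zeta(v)),\qquad U(v_1,\dots,v_B)=\sigma\bigg(\Big(\sum_{j=1}^B(\zeta(v_j)-1)_+^p\Big)^{1/p}-1\bigg).
$$
Then $0\le H'\le Ca^{-1}\id_{[1,2]}$ and $|H''|\le Ca^{-2}$. The function $U$ is $C^2$, because $p\ge3$ and $U$ vanishes where the sum is at most $1$. Also, $U=1$ and $\nabla U=0$ if some coordinate is at least $y+a$. For all $w\in\R^B$,
\begin{equation}\label{eq:U}
\partial_jU\ge0,\qquad\sum_{j=1}^B\partial_jU\le\frac Ca,\qquad\big|w^\top(\nabla^2U)w\big|\le\frac{CB}{a^2}\max_jw_j^2.
\end{equation}
To check \eqref{eq:U}, let $f(z)=\|z_+\|_p$ and $\pi_j=(z_j)_+/f(z)$ at a point with $f(z)\ge1$. Then $\partial_jf=\pi_j^{p-1}$ and $0\le w^\top(\nabla^2f)w\le(p-1)\sum_j\pi_j^{p-2}w_j^2$. Since $\sum_j\pi_j^p=1$, H\"older's inequality gives $\sum_j\pi_j^{p-1}\le B^{1/p}\le2$ and $\sum_j\pi_j^{p-2}\le B^{2/p}\le4$. The chain rule now gives \eqref{eq:U}.

\emph{Step 2: summation by parts.} Let $u_k=U(X_{\tau_1},\dots,X_{\tau_k},0,\dots,0)$, with $u_0=0$, and let $H_k=H(X_{\tau_k})$. If $u_k\ne u_{k-1}$, then $\zeta(X_{\tau_k})>1$ and so $H_k=1$. Therefore
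$$
u_B=\sum_{k=1}^B(u_k-u_{k-1})H_k=u_BH_B-\sum_{k=1}^{B-1}u_k(H_{k+1}-H_k).
$$
On the event in the lemma, $u_B=1$ and $H_B=0$. Its probability is thus at most
\begin{equation}\label{eq:parts}
\E[u_B(1-H_B)]=-\sum_{k=1}^{B-1}\int_{\tau_k}^{\tau_{k+1}}\E\big[u_kH'(X_\tau)\,\partial_\tau X_\tau\big]\,\d\tau.
\end{equation}

\emph{Step 3: expansion in the last observation.} The integrand in \eqref{eq:parts} vanishes for $\tau>\log b$. Let $\tau\in(\tau_k,\tau_{k+1})$ with $\tau<\log b$. By \eqref{eq:sym}, the integrand equals $n\,\E[u_kH'(X_\tau)\Delta_\tau]$. Since
$$|H'(X_\tau)-H'(X^\circ_\tau)|\le Ca^{-2}|\Delta_\tau|\id_{\{X^\circ_\tau\le3\}}$$
and $0\le u_k\le1$, we obtain
\begin{equation}\label{eq:step3}
n\,\E[u_kH'(X_\tau)\Delta_\tau]\ge n\,\E[u_kH'(X^\circ_\tau)\Delta_\tau]-Ca^{-2}\en(\tau).
\end{equation}
Let $v^\circ=(X^\circ_{\tau_1},\dots,X^\circ_{\tau_k},0,\dots,0)$. Taylor's formula and \eqref{eq:U} give
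$$
u_k=U(v^\circ)+\sum_{j\le k}\partial_jU(v^\circ)\Delta_{\tau_j}+\rho,\qquad|\rho|\le\frac{CB}{a^2}\sum_{j\le k}\Delta_{\tau_j}^2\id_{\{X^\circ_{\tau_j}\le3\}}.
$$
The indicators may be inserted because, if some $X^\circ_{\tau_j}$ exceeds $3$, then $u_k=U(v^\circ)=1$ and $\nabla U(v^\circ)=0$, so that $\rho=0$.

Substitute this expansion into the right side of \eqref{eq:step3}. The term $U(v^\circ)$ contributes zero by \eqref{eq:delta}. For the linear term, apply Lemma \ref{lem:neg} with $\alpha_j=C^{-1}a^2H'(X^\circ_\tau)\,\partial_jU(v^\circ)$, whose hypotheses hold by Step 1. The contribution is at least
$$-Ca^{-2}\big(\en(\tau)+\Gamma_{n-1}(b)\ma(\tau)\big).$$
For the remainder, \eqref{eq:delta} gives $|H'(X^\circ_\tau)\Delta_\tau|\le Cb/a$, so its contribution is at least $-Ca^{-3}Bb\sum_{j\le k}\en(\tau_j)$. Altogether,
$$
-\E\big[u_kH'(X_\tau)\,\partial_\tau X_\tau\big]\le\frac C{a^3}\Big(\en(\tau)+\Gamma_{n-1}(b)\ma(\tau)+Bb\sum_{j=1}^B\en(\tau_j)\Big).
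$$
Insert this into \eqref{eq:parts} and use $\tau_B-\tau_1\le Bh$.
\end{proof}

\subsection{The maximal inequality}

We combine the downcrossing bounds over nested grids, in the manner of the Rademacher--Menshov argument. Each grid is about $b^{-1/2}$ times finer than the previous one, so few grids are needed.

\begin{theorem}\label{thm:max}
For all $n\ge1$ and $b\in(0,1/4]$,
$$
\Gamma_n(b)\le C\Big(1+\frac{\log n}{\log(1/b)}\Big)^4.
$$
\end{theorem}
\begin{proof}
We know that $\Gamma_1(b)\le2$. Let $n\ge2$, and put
$$B=\lfloor b^{-1/2}\rfloor\ge2,\qquad N=\Big\lceil\frac{\log n}{2\log B}\Big\rceil.$$
Then $B^2b\le1$ and $B^{-N}\le n^{-1/2}$. Since $B\ge b^{-1/4}$, we also have $N\le1+2\log n/\log(1/b)$. Write $F^*=\max_{0\le s\le b}F_s$, and suppose first that $\mu=|\nu|\le1/4$. For a shift $v\in[0,1)$, consider the nested grids $T_j=v+B^{-j}\mathbb Z$, $j=0,\dots,N$.

Assume that $F^*\ge3$. The maximum is then attained at a positive tilt. The map $s(\cdot)$ is $b$-Lipschitz, so Lemma \ref{lem:basic} (iii) provides $t_N\in T_N$ with $X_{t_N}\ge3e^{-1/4}>2$. Let $t_j$ be the smallest point of $T_j$ with $t_j\ge t_N$. Either $X_{t_0}\ge1$, or there is $j\in\{1,\dots,N\}$ such that
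$$
X_{t_j}\ge1+\frac jN\quad\text{and}\quad X_{t_{j-1}}<1+\frac{j-1}N.
$$
In the second case, the event of Lemma \ref{lem:down} occurs with $a=1/N$ and $y=1+(j-1)/N$, for the $B$ points of $T_j$ in one of the disjoint intervals $(t-B^{1-j},t]$, $t\in T_{j-1}$.

For the first case we use Lemma \ref{lem:energy} at the points of $T_0$ below $\log b$, and Markov's inequality for $F_b$. For the second we use Lemma \ref{lem:down}, summed over the intervals, with Lemma \ref{lem:energy} and \eqref{eq:mass}. This gives
$$
\p(F^*\ge3)\le\mu+4\sum_{\tau\in T_0}\en(\tau)+CN^3\sum_{j=1}^N\Big(4\mu+25\,\Gamma_{n-1}(b)\mu^2+B^{-j}\sum_{\tau\in T_j}\en(\tau)\Big).
$$
Now average over $v\in[0,1)$. The average of $B^{-j}\sum_{\tau\in T_j}\en(\tau)$ is $\int_\R\en(\tau)\,\d\tau\le4\mu$. Hence there is an absolute constant $C_0\ge1$ such that, with $A_n=C_0N^4$,
\begin{equation}\label{eq:rec}
\p(F^*\ge3)\le A_n\big(\mu+\Gamma_{n-1}(b)\,\mu^2\big)\qquad\text{whenever }\mu\le1/4.
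\end{equation}

Since $F^*$ is homogeneous in $\nu$, the constant $\Gamma_n(b)$ is the supremum of $3\,\p(F^*\ge3)/\mu$ over all models and all $\mu>0$. If $\mu>1/(6A_n)$, this ratio is at most $18A_n$. Otherwise it is at most $3A_n+\Gamma_{n-1}(b)/2$ by \eqref{eq:rec}. Thus
$$
\Gamma_n(b)\le\max\Big\{18A_n,\;3A_n+\frac12\Gamma_{n-1}(b)\Big\}.
$$
For fixed $b$, the sequence $A_n$ is nondecreasing. Induction gives $\Gamma_n(b)\le18A_n$ for all $n\ge2$.
\end{proof}

\subsection{Poisson mixtures}

Theorem \ref{thm:max} suffices for McAllester's bound. In the kl bound, a risk close to $0$ or $1$ calls for a large tilt even at low complexity. For that case we need an auxiliary estimate, in which the argument of \citet{NW82} applies without error terms. Let
$$\kl_0(q,r)=q\log\frac qr-q+r=\sup_{v<1}\big\{vr+q\log(1-v)\big\}.$$

\begin{lemma}\label{lem:poisson}
With probability at least $1-\delta$, all $Q$ satisfy $n\,\kl_0(\hL(Q),L(Q))\le\KL(Q\|P)+\log(4/\delta)$.
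\end{lemma}
\begin{proof}
For a finite sample $\omega$ and $v<1$, let
$$\Phi_v(\omega)=\int e^{nvL(\theta)}\prod_{z\in\omega}\big(1-v\ell(\theta,z)\big)\,P(\d\theta).$$
Let $\Pi_v$ be the law of $\omega$ when $\theta\sim P$ and, given $\theta$, $\omega$ is a Poisson process of intensity $n(1-v\ell(\theta,\cdot))\D$. Then $\Phi_v=\d\Pi_v/\d\Pi_0$.

Take $t>0$ and $0=v_0<v_1<\dots<v_m<1$. Let $S_k=\{\Phi_{v_j}\le t\text{ for }1\le j\le k\}$, with $S_0$ the whole space. Adding points to $\omega$ preserves $S_k$, and the intensity decreases in $v$. So $\Pi_{v_k}(S_{k-1})\le\Pi_{v_{k-1}}(S_{k-1})$, and
$$
t\,\Pi_0(S_{k-1}\setminus S_k)\le\Pi_{v_k}(S_{k-1})-\Pi_{v_k}(S_k)\le\Pi_{v_{k-1}}(S_{k-1})-\Pi_{v_k}(S_k).
$$
Summing over $k$ and using continuity in $v$, we get $\Pi_0(\sup_{0\le v<1}\Phi_v>t)\le1/t$. For $0=v_0>v_1>\dots>v_m$, removing points preserves $S_k$ and the intensity increases with $k$. The same computation gives $\Pi_0(\sup_{v\le0}\Phi_v>t)\le1/t$.

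Realize $\Pi_0$ as the law of $(Z_1,\dots,Z_M)$, where $M$ is an independent Poisson variable of mean $n$. Then $\Phi_v(Z_1,\dots,Z_M)\ge\Phi_v(Z_1,\dots,Z_n)$ if $v\ge0$ and $M\le n$, and also if $v\le0$ and $M\ge n$. Each of these two events for $M$ has probability at least $1/2$, since $n$ is a median of $M$ (\citealp{C94}). Therefore
$$\p\Big(\sup_{v<1}\Phi_v(Z_1,\dots,Z_n)>t\Big)\le\frac4t.$$
Finally, $\log(1-vx)\ge x\log(1-v)$ for $x\in[0,1]$. The Donsker--Varadhan inequality gives
$$n\big(vL(Q)+\hL(Q)\log(1-v)\big)\le\KL(Q\|P)+\log\Phi_v(Z_1,\dots,Z_n).$$
Take the supremum over $v$, and set $t=4/\delta$.
\end{proof}

\section{Removing the logarithm from the PAC-Bayes bounds}\label{sec:5}

We can now prove the main results. In this section, the sample size $n\ge1$, the level $\delta\in(0,1)$, the law $\D$, the $[0,1]$-valued loss $\ell$ and the prior $P$ are arbitrary.

\begin{theorem}\label{thm:mca}
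There is an absolute constant $C$ such that, with probability at least $1-\delta$, all posteriors $Q$ satisfy
$$
\big|L(Q)-\hL(Q)\big|\le\sqrt{\frac{\KL(Q\|P)+\log(C/\delta)}{2n}}.
$$
\end{theorem}
\begin{proof}
Let $b=n^{-1/5}/4$ and $s_0=b/2$. Then $\Gamma_n(b)\le C$ by Theorem \ref{thm:max}. Apply Proposition \ref{prop:reduction} to $\ell$ and to $1-\ell$, and apply \eqref{eq:maurer}, each at level $\delta/3$. We work on the intersection of the three events. Fix $Q$, and write $q=\hL(Q)$ and $r=L(Q)$. There is nothing to prove if $q=r$. Exchanging $\ell$ and $1-\ell$ if necessary, we may assume $q<r$.

If $r-q\le s_0/8$, Lemma \ref{lem:psi} (iii) gives $2n(r-q)^2\le\KL(Q\|P)+\log(C/\delta)$.

If $r-q>s_0/8=n^{-1/5}/64$, we use the refined Pinsker inequality $\kl(q,r)\ge2(r-q)^2+\frac49(r-q)^4$; see \citet{FHT03}. Together with \eqref{eq:maurer}, it gives
$$
2n(r-q)^2\le\KL(Q\|P)+\log\frac6\delta+\Big(\frac12\log n-\frac{4\,n^{1/5}}{9\cdot64^4}\Big).
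$$
The term in parentheses is bounded above uniformly in $n$.
\end{proof}

Only the value of $C$ in Theorem \ref{thm:mca} can be improved, as the following standard example shows.

\begin{example}[Independent coins]
Let $P$ be uniform on $m$ hypotheses whose losses are independent fair coins. Let $Q$ be the point mass at an empirical risk minimizer, so that $\KL(Q\|P)=\log m$. As $n\to\infty$, $2n(L(Q)-\hL(Q))^2$ converges in law to $\frac12(\max_{j\le m}\xi_j)^2$, where the $\xi_j$ are independent standard normal variables. This limit is $(1+o(1))\log m$ in probability as $m\to\infty$. For $m=1$, its $(1-\delta)$-quantile is $(1+o(1))\log(1/\delta)$ as $\delta\to0$. Hence neither $\KL(Q\|P)$ nor $\log(1/\delta)$ can be given a smaller coefficient.
\end{example}

\begin{theorem}\label{thm:kl}
There is an absolute constant $C$ with the following property. For $\varepsilon\in(0,10^{-4}]$, let
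$$
\mathcal C(Q)=\KL(Q\|P)+\log\frac1\delta+4\log\Big(1+\frac{\log n}{\log(1/\varepsilon)}\Big)+C.
$$
With probability at least $1-\delta$, the bound $n\,\kl(\hL(Q),L(Q))\le\mathcal C(Q)$ holds for all $Q$ such that
\begin{equation}\label{eq:range}
\mathcal C(Q)\le\max\Big\{\sqrt{\varepsilon n},\;\varepsilon n\,\hL(Q)\big(1-\hL(Q)\big)\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
Let $s_0=3\sqrt\varepsilon$ and $b=2s_0$, so that $b\le\varepsilon^{1/4}\le1/4$. Apply Proposition \ref{prop:reduction} and Lemma \ref{lem:poisson} to both $\ell$ and $1-\ell$, each at level $\delta/4$, and work on the intersection of the four events. Fix $Q$ satisfying \eqref{eq:range}. As before, we may assume $q=\hL(Q)<r=L(Q)$. Put
$$\Lambda=\KL(Q\|P)+\log\big(56\,\Gamma_n(b)/\delta\big)>0.$$
By Theorem \ref{thm:max}, we can choose $C$ so that $\Lambda+2\le\mathcal C(Q)$.

If $r-q\le s_0r(1-r)$, Lemma \ref{lem:psi} (i) gives $n\,\kl(q,r)\le\Lambda$, and we are done. Otherwise, Lemma \ref{lem:psi} (ii) gives $r-q\le\Lambda/(n\sqrt\varepsilon)$. Then
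$$
q(1-q)\le r(1-r)+(r-q)\le\frac{2(r-q)}{s_0}\le\frac{2\Lambda}{3\varepsilon n}.
$$
So $\varepsilon nq(1-q)<\mathcal C(Q)$, and \eqref{eq:range} forces $\Lambda\le\sqrt{\varepsilon n}$. Consequently $n(r-q)^2\le1$. Now write
$$\kl(q,r)=\kl_0(q,r)+\kl_0(1-q,1-r).$$
Both summands are at most $\Lambda/n$ by Lemma \ref{lem:poisson}. Since $\log x\le x-1$, they are also at most $(r-q)^2/r$ and $(r-q)^2/(1-r)$, respectively. One of them is therefore at most $2(r-q)^2\le2/n$. Hence $n\,\kl(q,r)\le\Lambda+2\le\mathcal C(Q)$.
\end{proof}

\begin{corollary}\label{cor:kl}
For each $\gamma\in(0,1]$ there is a constant $C_\gamma$ such that, with probability at least $1-\delta$,
$$n\,\kl\big(\hL(Q),L(Q)\big)\le\KL(Q\|P)+\log\frac1\delta+C_\gamma$$
for all $Q$ with $\KL(Q\|P)+\log(1/\delta)\le\max\{n^{1/2-\gamma},\,n^{1-\gamma}\hL(Q)(1-\hL(Q))\}$.
\end{corollary}
\begin{proof}
For large $n$, take $\varepsilon=n^{-\gamma/2}$ in Theorem \ref{thm:kl}. The overhead is then $4\log(1+2/\gamma)+C$. The right side of \eqref{eq:range} is at least $n^{1/4}$, and it is at least $n^{\gamma/2}$ times the complexity of $Q$. So \eqref{eq:range} holds once $n$ exceeds a threshold that depends only on $\gamma$. Below the threshold, use \eqref{eq:maurer}.
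\end{proof}

We add three comments. First, condition \eqref{eq:range} involves only observable quantities, so the posterior may be optimized subject to it. Second, Proposition \ref{prop:reduction} and Theorem \ref{thm:max} show that Catoni's bound holds simultaneously for all temperatures $\beta\le n^{-\gamma}/16$ with an overhead depending only on $\gamma$; see \eqref{eq:catoni}. Third, the constants produced by our proofs are large, and we have not tried to optimize them. The results determine the order of the overhead, while \eqref{eq:maurer} remains numerically preferable at practical sample sizes.

\section{Conclusion}\label{sec:6}

The logarithm of the sample size in McAllester's bound comes from the exponential moment method and is not needed. The same is true of the PAC-Bayes-kl bound in the range of Corollary \ref{cor:kl}. In both cases the reason is that, for iid data, a mixture of likelihood ratios obeys a martingale-type maximal inequality in its tilt.

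Several problems remain. The first is whether the kl bound has a bounded overhead for all posteriors. The restriction in our proof comes from the Taylor remainder in Lemma \ref{lem:down}, which is controlled only when one observation changes the mixture by a factor close to one. The second is to find the best constant in Theorem \ref{thm:mca}, or one small enough for numerical risk certificates. The third concerns observations that are independent but not identically distributed. Inequality \eqref{eq:suppress} uses the fact that two hypotheses have the same covariance on every observation, so that setting would need a different treatment of negative correlations.

\end{document}
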